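\documentclass{article}
\usepackage{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\Big\langle #1\Big\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Collision rates and anomalous annihilation kinetics\\ in one-dimensional log-gases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $0<k<1/2$, the particles of the Dyson model collide at a set of times of Hausdorff dimension $d=1/2-k$. We find the macroscopic law of these collisions out of equilibrium. We assume that the initial data have a bounded, compactly supported density and no strong microscopic clustering. As the particle number $N$ grows, the space-time collision local time converges to $\kappa\rho^{3-2d}$, where $\rho$ is the macroscopic density and $\kappa$ is explicit. We then let colliding particles annihilate, either with a reactivity of order $1/N$ at fixed $k$, or on first contact with $d$ of order $1/N$. In both cases the density converges to the unique bounded solution of a nonlocal transport equation with a reaction term. In the first case this binary reaction has the non-integer order $3-2d$. In the second it is cubic, with rate constant $(2\pi^2/3)\lim Nd$. The mass of the limit solution decays like $t^{-d/(1-d)}$ and $1/\log t$, respectively. In these regimes, the dimension of the collision times can therefore be read from the macroscopic evolution of the gas.
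\end{abstract}

\section{Introduction and main results}

The Dyson model \cite{Dyson} consists of ordered particles $X_1\le\dots\le X_N$ on the real line which obey
\begin{equation}\label{eq:dyson}
\ud X_i=\ud B_i+k\sum_{j\ne i}\frac{\ud t}{X_i-X_j},
\end{equation}
where the $B_i$ are independent Brownian motions and $\beta=2k>0$ is the inverse temperature. C\'epa and L\'epingle \cite{CL97,CL01} constructed it for all $k>0$ and showed that particles collide exactly when $k<1/2$. Hufnagel and Andraus \cite{HA21} proved that the collision times then have Hausdorff dimension
\[
d=\tfrac12-k.
\]
They proposed to regard $d$ as an order parameter for a transition at $k=1/2$, and raised the question of the limit $N\to\infty$. Their formula has since been extended to other root systems and coefficients \cite{HA23,AHM}. For the infinite gas in equilibrium, Assiotis and Suzuki \cite{AS1,AS2} showed that the collision threshold is again $k=1/2$.

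These results do not say how many collisions take place in a large gas, where they take place, or whether $d$ affects any macroscopic quantity. The usual large-$N$ limit \cite{RS,CL97} gives no information on this, because there $k$ only fixes the unit of time. In this paper we answer these three questions.

We measure the collisions between particles $i$ and $i+1$ by their local time,
\begin{equation}\label{eq:L}
L_i(t):=\lim_{\delta\downarrow0}\frac{1+2k}{\delta^{1+2k}}\int_0^t\one\{X_{i+1}(s)-X_i(s)<\delta\}\,\ud s .
\end{equation}
Typical gaps will be of order one, so macroscopic lengths and times are of order $N$. The empirical measure and the collision measure are
\[
\mu^N_t:=\frac1N\sum_i\delta_{X_i(Nt)/N},\qquad
\mathcal C^N(\varphi):=\frac1{N^2}\sum_i\int_0^\infty\varphi\Big(\frac tN,\frac{X_i(t)}N\Big)\,\ud L_i(t).
\]
Throughout, the initial positions $x_1<\dots<x_N$ are deterministic and satisfy the following conditions, with $C_0$ independent of $N$.
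\begin{itemize}
\item[(A1)] $|x_i|\le C_0N$, and $\mu_0^N$ converges weakly to a bounded density $\rho_0$.
\item[(A2)] $\sum_{j\in\Z}(\#\{i:x_i\in[j,j+1)\})^3\le C_0N$ and $\sum_{i<j}\log_+\frac1{x_j-x_i}=o(N^2)$.
\end{itemize}
Condition (A2) holds whenever the initial gaps are bounded below. In particular, the rescaled quantiles of any bounded, compactly supported density satisfy both conditions. No local equilibrium is assumed. We set
\[
\kappa(k):=\frac{(2\pi k)^{2k}\,\Gamma(1+k)^3}{\Gamma(1+2k)\,\Gamma(1+3k)},\qquad\text{so that}\quad\kappa(\tfrac12)=\frac{\pi^2}6 .
\]

\begin{theorem}\label{th:collisions}
Fix $0<k<1/2$ and assume (A1) and (A2). Let $\rho_t$ be the density of the free convolution of $\rho_0$ with the semicircle law of variance $kt$. For every $\varphi\in C_c([0,\infty)\times\R)$, the Dyson model satisfies
\[
\mathcal C^N(\varphi)\longrightarrow\kappa(k)\int_0^\infty\!\!\int_\R\varphi(t,x)\,\rho_t(x)^{3-2d}\,\ud x\,\ud t\qquad\text{in }L^1.
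\]
\end{theorem}

Next, we let the collisions act on the gas. In the \emph{annihilating Dyson model} with reactivity $\lambda\in[0,\infty]$, particles $i$ and $i+1$ are both removed at rate $\lambda\,\ud L_i$, and the survivors follow \eqref{eq:dyson}. For $\lambda=\infty$ a pair is removed as soon as it collides. We keep $N$ for the initial particle number, and write $Hf(x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{f(y)}{x-y}\ud y$ for the Hilbert transform. The following is our main result.

\begin{theorem}\label{th:main}
Assume (A1) and (A2). Consider the annihilating Dyson model with parameters $k_N=\frac12-d_N\in(0,\frac12)$ and $\lambda_N\in[0,\infty]$ such that
\begin{equation}\label{eq:regime}
k_N\to k\in(0,\tfrac12],\qquad N^2d_N\to\infty,\qquad N\Big(\frac1{\lambda_N}+\frac1{2d_N}\Big)^{-1}\to a\in[0,\infty).
\end{equation}
Then the equation
\begin{equation}\label{eq:pde}
\partial_t\rho+\pi k\,\partial_x(\rho H\rho)=-2a\,\kappa(k)\,\rho^{2+2k}
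\end{equation}
has exactly one nonnegative weak solution in $L^\infty(\R_+;L^1\cap L^\infty)$ with initial value $\rho_0$. For every $T<\infty$ and every bounded continuous $\varphi$,
\[
\sup_{t\le T}\Big|\mu^N_t(\varphi)-\int\varphi\rho_t\Big|\longrightarrow0\qquad\text{in probability.}
\]
\end{theorem}

Two cases are of particular interest. If $k_N=k<1/2$ and $\lambda_N=a/N$, the reaction is binary but its order is $3-2d$, strictly between two and three. If $\lambda_N=\infty$ and $d_N=D/N$ with $D>0$, particles annihilate on first contact, and the limit is
\begin{equation}\label{eq:critical}
\partial_t\rho+\frac\pi2\,\partial_x(\rho H\rho)=-\frac{2\pi^2}3\,D\,\rho^3 .
\end{equation}
Here the rescaled Hausdorff dimension is itself the rate constant. The dimension also governs the long-time behavior of the limit.

\begin{theorem}\label{th:decay}
Let $\rho$ be the solution in Theorem~\ref{th:main}, with $a>0$, and put $d=\frac12-k$. For $t\ge2$, the surviving fraction $S(t):=\int\rho_t$ is bounded above and below by positive multiples of
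\[
t^{-d/(1-d)}\quad\text{if }0<k<\tfrac12,\qquad\qquad\frac1{\log t}\quad\text{if }k=\tfrac12 .
\]
\end{theorem}

Kinetic limits for annihilating or coagulating Brownian particles are classical when the particles move independently between reactions \cite{Sznitman,HR}. Binary reactions then give quadratic terms. An annihilating Dyson gas on the circle was studied by Gonzalez-Ortiz and T\'ellez \cite{GT} with physical arguments and simulations. For large $\beta$ they found the decay $t^{-1/(1+\beta)}$, which corresponds to a reaction of order $2+\beta$. Theorem~\ref{th:main} establishes this order in the colliding regime; it does not cover large $\beta$. To our knowledge, it is the first rigorous derivation of a reaction equation for an annihilating Dyson gas. The constant $\kappa(k)$ is the known short-distance coefficient of the equilibrium pair correlation \cite[Chapter 13]{Forrester}. What has to be proved is that it gives the collision rate at each point of a gas which is out of equilibrium and loses particles.

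There are two obstacles. First, annihilation destroys the explicit transition density, and results on local statistics such as \cite{LY} concern non-colliding systems with a fixed particle number. We prove local equilibrium by one-block and two-block estimates, a scheme due to Guo, Papanicolaou and Varadhan \cite{GPV}, using only quantities that decrease when particles are removed. The one-block estimate adapts Rezakhanlou's coupling method for attractive systems \cite{Rez}. It relies on the parabolic equation for the difference of two coupled Dyson models \cite{BEYY} and on the monotonicity of the gap dynamics found by Tsai \cite{Tsai}.

Second, local time is carried by gaps of size zero, so weak convergence of local statistics does not determine it. We express it through It\^o's formula in two ways, once by summing over all pairs of particles and once over neighbors only. The singular three-body terms have \emph{opposite signs} in the two formulas. Discarding them gives an upper and a lower bound, and the bounds agree. No estimate on triple encounters out of equilibrium is needed.

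Section~\ref{sc:setting} contains the definitions, the two It\^o formulas and the equilibrium estimates. We bound the density in Section~\ref{sc:density} and prove local equilibrium in Section~\ref{sc:local}. Sections~\ref{sc:upper} and~\ref{sc:lower} give the two bounds on the collision rate. We deduce the three theorems in Section~\ref{sc:pde} and list some open problems in Section~\ref{sc:conclusions}.

\section{Setting, definitions, and properties}\label{sc:setting}

In Sections~\ref{sc:setting}--\ref{sc:lower} we work under the assumptions of Theorem~\ref{th:main}. We abbreviate $k=k_N$ and $\theta=1-2k=2d_N$, call the limit of $k_N$ by the name $k_*$, and take $N$ so large that $k\ge k_*/2$. We fix $T<\infty$ and put $A:=\|\rho_0\|_\infty$. Constants $C$ may depend on $T,A,C_0,k_*$ and on the test functions at hand, but never on $N$.

\subsection{The annihilating Dyson model}

Equation \eqref{eq:dyson} has a unique strong solution, and the inverse gaps are locally integrable in time \cite{CL97}. Almost surely, there is no positive time at which two gaps vanish \cite[Theorem 4]{Lepingle}. For $i<j$, the distance $r=X_j-X_i$ satisfies
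\begin{equation}\label{eq:gap}
\ud r=\ud(B_j-B_i)+\Big(\frac{2k}r-rV_{ij}\Big)\ud t,\qquad V_{ij}:=\sum_{l\ne i,j}\frac k{(X_l-X_i)(X_l-X_j)} .
\end{equation}
We write $g_i=X_{i+1}-X_i$ and $V_i=V_{i,i+1}\ge0$. The function $V_i$ is locally bounded near the zeros of $g_i$. By Girsanov's theorem, the law of $g_i/\sqrt2$ is there locally equivalent to that of a Bessel process of dimension $1+2k\in(1,2)$. The standard facts on Bessel local times \cite{DRVY} therefore apply: the limit \eqref{eq:L} exists, it is continuous, it grows only where $g_i=0$, and
\begin{equation}\label{eq:tanaka}
\ud(g_i^\theta/\theta)=g_i^{-2k}\,\ud(B_{i+1}-B_i)-g_i^\theta V_i\,\ud t+\ud L_i .
\end{equation}

For $0<\lambda<\infty$, we run \eqref{eq:dyson} until $\lambda\sum_iL_i$ exceeds an independent standard exponential variable. For $\lambda=\infty$, we run it until the first collision. At that time exactly one gap vanishes. We remove its two endpoints, relabel the survivors in increasing order, and repeat. Every particle keeps its own Brownian motion. We denote the number of survivors by $n(t)$, and define
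\[
\nu^N:=\frac1N\sum_{\text{annihilations }(t,x)}\delta_{(t/N,\,x/N)} .
\]

For a process $Y$ we use the average
\[
\langle Y\rangle:=\frac1{N^2}\,\E\int_0^{TN}Y(t)\,\ud t .
\]
Let $Z_j$ be the number of particles in the cell $[j,j+1)$. The drift of $\sum_iX_i^2$ is at most $N+kN^2$, so
\begin{equation}\label{eq:second}
\E\sum_iX_i(t)^2\le CN^3\qquad(t\le TN).
\end{equation}
This remains true if annihilated particles are kept in the sum, frozen at their last positions. For an integer $K$ and $i\le n(t)-K$, let $\bar g_i:=(X_{i+K}-X_i)/K$. The values $\bar g_i$ for which $X_i$ and $X_{i+K}$ lie in $[-R^{1/3}N,R^{1/3}N]$ add up to at most $2R^{1/3}N$. Together with \eqref{eq:second}, this gives
\begin{equation}\label{eq:long}
\big\langle\#\{i:\bar g_i>R\}\big\rangle\le CR^{-2/3}\qquad\text{uniformly in }K.
\end{equation}

\subsection{Two formulas for the local time}

Fix a smooth nonincreasing function $\zeta$ which equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Put
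\[
q(r):=r^\theta\zeta(r),\qquad\psi(r):=\int_r^\infty\frac{q(s)}s\,\ud s,\qquad w(r):=-r^{-2k}\zeta'(r)\ge0 .
\]
Then $0\le\psi(r)\le\log_+(1/r)$ and $|\psi(0)-1/\theta|\le1$, and $\psi''+2k\psi'/r=w$ for $r>0$. Between annihilations, \eqref{eq:gap} and \eqref{eq:tanaka} give
\begin{equation}\label{eq:minus}
\ud\psi(g_i)=F_i^-\,\ud t-\ud L_i+\psi'(g_i)\,\ud(B_{i+1}-B_i),\qquad F_i^-:=w(g_i)+q(g_i)V_i .
\end{equation}
Particles which are not neighbors do not meet, so the same formula holds for them without local time. We sum over all pairs and collect the three terms that involve a given triple. For $U:=\sum_{i<j}\psi(X_j-X_i)$, this yields
\begin{equation}\label{eq:plus}
\begin{split}
\ud U&=\sum_iF_i^+\,\ud t-\sum_i\ud L_i+\ud(\text{local martingale}),\\
F_i^+&:=\sum_{j>i}w(X_j-X_i)+k\sum_{l>j>i}J(X_j-X_i,X_l-X_j),
\end{split}
\end{equation}
where
\[
J(g,h):=\frac{q(g)}{h(g+h)}+\frac{q(h)}{g(g+h)}-\frac{q(g+h)}{gh}.
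\]

We also need regularized versions. For $0<\delta\le\frac12$, replace $q$ by $q_\delta(r):=q(r)\min(1,r/\delta)^{1+2k}$, and define $\psi_\delta$, $U_\delta$, $J_\delta$ and $F^\pm_{i,\delta}$ accordingly, with $w$ unchanged. The derivative of $\psi_\delta$ is Lipschitz, and
\[
\psi_\delta''+2k\psi_\delta'/r=w-\ell_\delta,\qquad\ell_\delta(r):=(1+2k)\delta^{-1-2k}\one\{r<\delta\}.
\]
Hence \eqref{eq:minus} holds for $\psi_\delta$ with $\ell_\delta(g_i)\ud t$ in place of $\ud L_i$, and \eqref{eq:plus} holds for $U_\delta$ with $\sum_{i<j}\ell_\delta(X_j-X_i)\ud t$ in place of $\sum_i\ud L_i$.

All terms of $F_i^-$ are nonnegative. The next lemma shows that the singular part of $F_i^+$ is negative.

\begin{lemma}\label{lm:J}
Let
\[
J^\sharp(g,h):=\frac{\one\{\min(g,h)\le1\}}{1+(g+h)^2},\qquad J^*(g,h):=\frac{\one\{g\le1\}}{h(g+h)}+\frac{\one\{h\le1\}}{g(g+h)} .
\]
Then $J\le CJ^\sharp$ and $|J|\le J^*$. The same holds for $J_\delta$, uniformly in $\delta$. Moreover, $J^*\le1/(gh)$, and $J^*\le CJ^\sharp$ when $g+h\ge2$.
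\end{lemma}
\begin{proof}
With $r=g+h$ we have
\[
J(g,h)=\frac{q(g)-q(r)}{hr}+\frac{q(h)-q(r)}{gr}.
\]
The function $q$ increases on $[0,\frac12]$, satisfies $q'\ge-C$, and lies between $0$ and $\one_{[0,1]}$. So does $q_\delta$. Thus $q(g)-q(r)\le C\min(h,1)\one\{g\le1,\ r\ge\frac12\}$, which gives the first bound. The other bounds follow from the definitions and from $\frac1{hr}+\frac1{gr}=\frac1{gh}$.
\end{proof}

To sum these kernels, we assign a pair to the cell of its left particle and a triple to the cell of its middle particle. The sum of $w$ and $J^\sharp$ over the pairs and triples assigned to cell $j$ is at most
\begin{equation}\label{eq:cell}
\Omega_j:=C(Z_{j-1}+Z_j+Z_{j+1})^2\sum_l\frac{Z_l}{1+|j-l|^2}.
\end{equation}
Triples of diameter at least $R$ only involve the terms with $|j-l|\ge R-2$. By H\"older's inequality,
\begin{equation}\label{eq:cellsum}
\sum_j\Omega_j\le C\sum_jZ_j^3,\qquad\sum_j\Omega_j^{4/3}\le C\sum_jZ_j^4,\qquad\sum_{\text{diameter}\ge R}J^\sharp\le\frac CR\sum_jZ_j^3 .
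\end{equation}

\subsection{The circular ensemble}

For $n\ge5$ and $\gamma>0$, let $\E_{n,\gamma}$ denote expectation over positive $n$-periodic sequences $(g_j)_{j\in\Z}$ with $g_1+\dots+g_n=n\gamma$ and density proportional to
\begin{equation}\label{eq:cbe}
\prod_{1\le i<j\le n}\sin^{2k}\frac{\pi(g_i+\dots+g_{j-1})}{n\gamma}.
\end{equation}
This law is invariant under shifts of the index. It is the stationary gap distribution of the circular Dyson model
\begin{equation}\label{eq:circ}
\ud Y_i=\ud B_i+k\;\mathrm{p.v.}\!\!\sum_{j\in\Z\setminus\{i\}}\frac{\ud t}{Y_i-Y_j},\qquad Y_{i+n}=Y_i+n\gamma,\quad B_{i+n}=B_i,
\end{equation}
which has a unique strong solution with time-integrable drift \cite{CL01}. After a uniform translation, the points form a stationary point process of intensity $c=1/\gamma$. We denote its correlation functions by $R_m$, and only evaluate them within intervals shorter than the period.

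\begin{lemma}\label{lm:cbe}
The following statements hold uniformly for $k\in[k_*/2,1/2]$.
\begin{itemize}
\item[(a)] For $m\le4$ there are constants $\kappa_{m,n}\le C$ such that
\[
R_m(y_1,\dots,y_m)\le\kappa_{m,n}\,c^m\prod_{i<j}|c(y_i-y_j)|^{2k},
\]
and $\kappa_{2,n}\to\kappa(k)$ as $n\to\infty$. For fixed $n$ and $c$, the ratio of the two sides tends to one when all the points merge.
\item[(b)] $\E_{n,\gamma}\,g_1^{-1-k}\le C\gamma^{-1-k}$.
\item[(c)] Every Lipschitz function $G(g_1,\dots,g_n)$ has variance at most $C\gamma^2\sum_j\|\partial_jG\|_\infty^2$.
\end{itemize}
\end{lemma}
\begin{proof}
The Morris integral \cite[Chapter 4]{Forrester}, taken with normalized Haar measure on the unit circle, reads
\[
D_{n,m}:=\int\prod_{j=1}^n|1-z_j|^{2km}\prod_{i<j}|z_i-z_j|^{2k}
=\frac{\Gamma(1+nk)}{\Gamma(1+k)^n}\prod_{j=0}^{n-1}\frac{\Gamma(1+(j+2m)k)\,\Gamma(1+jk)}{\Gamma(1+(j+m)k)^2}.
\]
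Put $z_j=e^{2\pi\mathrm icy_j/n}$ for $j\le m$. Then
\[
R_m=\frac{n!\,(c/n)^m}{(n-m)!\,D_{n,0}}\prod_{i<j\le m}|z_i-z_j|^{2k}\int\prod_{i\le m}\prod_{j>m}|z_i-z_j|^{2k}\prod_{m<i<j}|z_i-z_j|^{2k},
\]
where the integral is over $z_{m+1},\dots,z_n$. By H\"older's inequality and rotation invariance, this integral is at most $D_{n-m,m}$, with equality when $z_1=\dots=z_m$. (Compare the study of small gaps in \cite{FW}.) This proves the bound in (a), with
\[
\kappa_{m,n}=\frac{n!\,(2\pi/n)^{km(m-1)}}{(n-m)!\,n^m}\frac{D_{n-m,m}}{D_{n,0}}
\ \xrightarrow[n\to\infty]{}\ (2\pi k)^{km(m-1)}\Gamma(1+k)^m\prod_{j=0}^{m-1}\frac{\Gamma(1+jk)}{\Gamma(1+(j+m)k)} .
\]
The limit follows by telescoping the product and applying Stirling's formula. For $m=2$ it equals $\kappa(k)$.

By (a), the probability that $g_1\le r$ is at most $C(r/\gamma)^{1+2k}$, which gives (b).

Each factor in \eqref{eq:cbe} is log-concave. The $n$ factors that belong to cyclic neighbors show that the Hessian of minus the log-density is at least $2k\operatorname{diag}(g_j^{-2})$ on the tangent space of the simplex. The Brascamp--Lieb inequality \cite{BL} bounds the variance of $G$ by $(2k)^{-1}\E_{n,\gamma}\sum_jg_j^2(\partial_jG)^2$. Finally, $g_j$ is positive and has a log-concave law with mean $\gamma$, so $\E_{n,\gamma}g_j^2\le C\gamma^2$.
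\end{proof}

\section{Density bounds}\label{sc:density}

We first extract limit points. At this stage they may be random, and their reaction term is unknown.

\begin{proposition}\label{pr:limit}
Every subsequence has a further subsequence along which the systems can be realized on one probability space so that the following holds almost surely. The measures $\nu^N$ converge vaguely to a measure $\nu$ on $[0,\infty)\times\R$. For all but countably many $t$, the measures $\mu_t^N$ converge weakly to a density $\rho_t$ with $0\le\rho_t\le A$ and $\int\rho_t\le1$, and
\begin{equation}\label{eq:weak}
\int\varphi\rho_t=\int\varphi\rho_0+\pi k_*\int_0^t\!\!\int\varphi'\rho_sH\rho_s\,\ud x\,\ud s-2\int_{[0,t]\times\R}\varphi\,\ud\nu\qquad(\varphi\in C_c^\infty(\R)).
\end{equation}
If $\nu(\{t\}\times\R)=0$ for every $t$, the convergence of $\mu^N_t$ is locally uniform in $t$.
\end{proposition}

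We begin with two lemmas which will be used throughout. Let $P_\eta(x)=\eta/(\pi(x^2+\eta^2))$ be the Poisson kernel, and put
\[
f_\eta(t,x):=\sum_iP_\eta(x-X_i(t)),\qquad\tn f_p^p:=\av{\int|f|^p\,\ud x}.
\]
We write $\Lambda=\partial_xH$, so that $\Lambda f(x)=\frac1\pi\,\mathrm{p.v.}\!\int(f(x)-f(x+y))y^{-2}\ud y$.

\begin{lemma}\label{lm:density}
We have $\langle\sum_jZ_j^4\rangle\le C$. Moreover, for $1\le\eta\le\eta'\le N$,
\[
\tn{f_\eta-f_{\eta'}}_4\le C\big(\eta^{-1/2}+(\eta'/N)^{1/4}\big).
\]
\end{lemma}
\begin{proof}
By It\^o's formula, the function $m(z)=\sum_i(X_i-z)^{-1}$ has drift $kmm'+\frac{1-k}2m''$. Since $m(x+\mathrm i\eta)=\pi(-Hf_\eta+\mathrm if_\eta)$, between annihilations we have
\[
\ud f_\eta=\Big(-\pi k\,\partial_x(f_\eta Hf_\eta)+\frac{1-k}2\partial_x^2f_\eta\Big)\ud t-\sum_iP_\eta'(x-X_i)\,\ud B_i .
\]
Annihilations decrease $f_\eta$ pointwise, and $\sum_iP'_\eta(x-X_i)^2\le\eta^{-3}f_\eta$. For integers $p\ge2$, it follows that
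\begin{equation}\label{eq:Lp}
\ud\int f_\eta^p\le\Big(-\pi k(p-1)\int f_\eta^p\Lambda f_\eta+p^2\eta^{-3}\int f_\eta^{p-1}\Big)\ud t+\ud M .
\end{equation}
Here $M$ is a martingale in which the coefficient of each $\ud B_i$ is at most $p(N/\eta)^{p-1}/\eta$ in absolute value. Symmetrization shows that $\int f_\eta^p\Lambda f_\eta\ge0$, and that
\[
\int f_\eta^3\Lambda f_\eta\ge\frac1{2\pi}\iint\frac{|f_\eta(x+y)-f_\eta(x)|^4}{y^2}\,\ud x\,\ud y .
\]
For $0<s\le\eta$ we have $f_{\eta+s}=P_s*f_\eta$ and $P_s(y)\le\eta/(\pi y^2)$. Jensen's inequality thus gives $\int|f_{\eta+s}-f_\eta|^4\le2\eta\int f_\eta^3\Lambda f_\eta$.

By (A2), $\int f_\eta(0,x)^3\ud x\le CN$ for $\eta\ge1$. Since $\tn{f_1}_1\le T$, interpolation gives $\tn{f_\eta}_2\le\tn{f_1}_2\le C\tn{f_1}_4^{2/3}$. Taking $p=3$ in \eqref{eq:Lp}, we obtain
\begin{equation}\label{eq:dyadic}
\tn{f_{\eta+s}-f_\eta}_4\le C\Big((\eta/N)^{1/4}+\eta^{-1/2}\tn{f_1}_4^{1/3}\Big)\qquad(\eta\ge1,\ 0<s\le\eta).
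\end{equation}
We sum this over dyadic scales between $1$ and $N$. As $f_N\le1$, we have $\tn{f_N}_4^4\le T$, and so $\tn{f_1}_4\le C+C\tn{f_1}_4^{1/3}$. The left side is finite for each $N$, hence it is bounded. The first claim follows because $Z_j\le Cf_1$ on $[j,j+1)$. The second follows by summing \eqref{eq:dyadic} between $\eta$ and $\eta'$.
\end{proof}

\begin{lemma}\label{lm:pairs}
For $0<\delta\le1$ and $0\le s<1+2k$,
\[
\big\langle\#\{i<j:X_j-X_i\le\delta\}\big\rangle\le C\delta^{1+2k},\qquad
\av{\sum_{i<j}\frac{\one\{X_j-X_i\le1\}}{(X_j-X_i)^s}}\le\frac C{1+2k-s}.
\]
\end{lemma}
\begin{proof}
Let $\delta\le\frac12$. The process $U_\delta$ is nonnegative and decreases at annihilations, and $U_\delta(0)=o(N^2)$ by (A2). Lemma~\ref{lm:J} and \eqref{eq:cellsum} give $\sum_iF^+_{i,\delta}\le C\sum_jZ_j^3$. Taking expectations in the regularized form of \eqref{eq:plus}, we find $\langle\sum_{i<j}\ell_\delta(X_j-X_i)\rangle\le C$. This proves the first bound for small $\delta$, and Lemma~\ref{lm:density} covers the remaining values. The second bound follows by integration in $\delta$.
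\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:limit}]
The probability measure $\hat\mu^N_t:=\mu^N_t+2\nu^N([0,t]\times\cdot)$ is continuous in $t$. For $\varphi\in C_c^\infty(\R)$, It\^o's formula gives
\[
\hat\mu_t^N(\varphi)=\mu_0^N(\varphi)+\frac k2\int_0^t\!\!\iint\frac{\varphi'(x)-\varphi'(y)}{x-y}\,\mu_s^N(\ud x)\mu_s^N(\ud y)\,\ud s+O(t/N)+M_t,
\]
where the martingale $M$ has quadratic variation $O(t/N^2)$. The second moment of $\hat\mu^N_t$ is a submartingale, with bounded mean by \eqref{eq:second}. Hence the $\hat\mu^N$ are tight as continuous paths of probability measures. The $\nu^N$ have mass at most $1/2$. By Skorokhod's theorem we may assume, along a subsequence, that $\hat\mu^N\to\hat\mu$ locally uniformly and $\nu^N\to\nu$ vaguely, almost surely.

Since $\mu_t^N\le\hat\mu_t^N$, the measures $\mu_t^N$ converge weakly to $\mu_t:=\hat\mu_t-2\nu([0,t]\times\cdot)$ whenever $\nu(\{t\}\times\R)=0$. If this holds for every $t$, the convergence is locally uniform, because $\nu^N([0,t]\times\cdot)$ is monotone in $t$.

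Finally, we use \eqref{eq:Lp} with $\eta=\varepsilon N$, noting that $f_{\varepsilon N}(Nt,Nx)=P_\varepsilon*\mu^N_t(x)$. It shows that
\[
\sup_{t\le T}\|P_\varepsilon*\mu_t^N\|_p^p\le\|P_\varepsilon*\mu_0^N\|_p^p+o(1)\qquad\text{in probability.}
\]
Therefore $\|P_\varepsilon*\mu_t\|_p^p\le A^{p-1}$. Letting $p\to\infty$ and then $\varepsilon\to0$, we see that $\mu_t$ has a density bounded by $A$. Passing to the limit in the formula for $\hat\mu^N_t(\varphi)$ gives \eqref{eq:weak}.
\end{proof}

In Sections~\ref{sc:local}--\ref{sc:lower}, all limits in $N$ are taken along such a subsequence.

\section{Local equilibrium}\label{sc:local}

A \emph{local function} is a bounded Lipschitz function $F$ on $[0,\infty)^{2m+1}$. It may depend on $N$, provided that $m$ is fixed and its bound and Lipschitz constant are uniform in $N$. We put $F_i:=F(g_{i-m},\dots,g_{i+m})$ if these gaps exist, and $F_i:=0$ otherwise. Its equilibrium value is $\bar F_n(\gamma):=\E_{n,\gamma}F_0$, with $\bar F_n:=0$ for $n<5$. By scaling, $\bar F_n$ is bounded and Lipschitz on $[0,\infty)$, uniformly in $n$ and $N$.

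We divide time into intervals of length $\tau:=N^{3/4}$. Let $n_*(t):=n(\tau\lfloor t/\tau\rfloor)$ be the particle number at the start of the current interval.

\begin{theorem}\label{th:local}
For every local function $F$ and every bounded Lipschitz function $\varphi$ on $[0,T]\times\R$,
\[
\E\int_0^T\Big|\frac1N\sum_i\varphi\Big(t,\frac{X_i(Nt)}N\Big)F_i(Nt)-\int_{\{\rho_t>0\}}\varphi\,\rho_t\,\bar F_{n_*(Nt)}(1/\rho_t)\,\ud x\Big|\,\ud t\longrightarrow0 .
\]
\end{theorem}

The first lemma replaces the block average $F_i^K:=K^{-1}\sum_{j=i}^{i+K-1}F_j$ by a function of the mean gap $\bar g_i$ of the block. The second relates $\bar g_i$ to the macroscopic density. Sums over blocks run over $1\le i\le n(t)-K$.

\begin{lemma}\label{lm:one}
$\displaystyle\lim_{K\to\infty}\limsup_{N\to\infty}\av{\sum_i\big|F_i^K-\bar F_{n_*}(\bar g_i)\big|}=0$.
\end{lemma}
\begin{proof}
Time intervals with $n_*<\sqrt N$ contribute $O(N^{-1/2})$, and we omit them. Fix $\gamma>0$.

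\emph{Step 1: the coupling.} Consider one interval $[s,s+\tau)$, and label the $n=n(s)$ particles alive at time $s$ by $1,\dots,n$. On an enlarged probability space, let $Y$ solve \eqref{eq:circ} with the Brownian motions of these particles. We draw its gaps $g^Y$ at time $s$ from \eqref{eq:cbe}, independently of everything else given $n$. Conditionally on the history of $X$ up to time $s$, these gaps have the law \eqref{eq:cbe} at every later time.

Let $a_1<\dots<a_{n(t)}$ be the labels that survive at time $t$, and put $y_i=Y_{a_i}$ and $u_i=X_i-y_i$. The noise cancels. Between annihilations, $u$ is absolutely continuous, and
\[
\dot u_i=\sum_{j\ne i}c_{ij}(u_j-u_i)-e_i,\qquad c_{ij}:=\frac k{(X_i-X_j)(y_i-y_j)},\qquad e_i:=\mathrm{p.v.}\!\!\sum_{b\in\Z\setminus\{a_j\}_j}\frac k{y_i-Y_b}.
\]
The differences $v_i=u_{i+1}-u_i$ satisfy $\dot v_i=\sum_lA_{il}v_l-(e_{i+1}-e_i)$, where
\[
A_{il}=\begin{cases}\sum_{j>l}(c_{i+1,j}-c_{ij}),&l>i,\\[2pt]
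\sum_{j\le l}(c_{ij}-c_{i+1,j}),&l<i,\\[2pt]
-\sum_{j>i}c_{ij}-\sum_{j\le i}c_{i+1,j},&l=i.\end{cases}
\]
Both configurations are ordered, so every summand in the first two cases is nonnegative. Telescoping in $i$ gives
\[
\sum_{i<l}A_{il}\le\sum_{j>l}c_{lj},\qquad\sum_{i>l}A_{il}\le\sum_{j\le l}c_{l+1,j},
\]
and hence $\sum_iA_{il}\le0$. For almost every $t$ it follows that
\begin{equation}\label{eq:kruzhkov}
\frac{\ud}{\ud t}\sum_i|v_i|\le-2\mathcal D+\sum_i|e_{i+1}-e_i|,\qquad\mathcal D:=\sum_{i\ne l}A_{il}|v_l|\,\one\{v_iv_l<0\}.
\end{equation}
The sum $\sum_i|v_i|$ is the total variation of the sequence $u$. It does not increase at an annihilation, which only deletes two terms of that sequence.

\emph{Step 2: the dissipation vanishes.} Call a label in $\{1,\dots,n\}$ dead if it has been annihilated since time $s$. The function $y\mapsto1/(y-Y_b)$ is monotone on each side of $Y_b$. So a dead label $b$ contributes at most $2k(1/g^Y_{b-1}+1/g^Y_b)$ to $\sum_i|e_{i+1}-e_i|$. Each particle is counted as dead for a time of at most $\tau$, so $\langle\#\text{dead}\rangle\le N^{-1/4}$. By H\"older's inequality and Lemma~\ref{lm:cbe}(b), the average contribution of the dead labels tends to zero.

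Since $Y_b-Y_1\le Y_{b+n}-Y_n$, the labels $b>n$ contribute at most
\[
\sum_{b>n}\Big(\frac1{Y_b-Y_n}-\frac1{Y_b-Y_1}\Big)\le\sum_{j=1}^n\frac1{Y_{n+j}-Y_n}.
\]
By Jensen's inequality and Lemma~\ref{lm:cbe}(b), this has expectation at most $C_\gamma\log N$. The labels $b<1$ are treated in the same way. Thus $\langle\sum_i|e_{i+1}-e_i|\rangle\to0$.

At time $s$ we have $\sum_i|v_i|\le X_n-X_1+n\gamma$, whose expectation is at most $C_\gamma N^{3/2}$ by \eqref{eq:second}. There are $O(N^{1/4})$ time intervals. Integrating \eqref{eq:kruzhkov} over each of them, we conclude that
\begin{equation}\label{eq:diss}
\langle\mathcal D\rangle\longrightarrow0 .
\end{equation}

\emph{Step 3: comparison of blocks.} Fix $K$ and $R$. Call the block of gaps $i,\dots,i+K-1$ good if $a_{i+K}=a_i+K$, if its length is at most $R$ in both $X$ and $y$, and if all of its $y$-gaps are at least $1/R$. By the bound on dead labels, \eqref{eq:long}, Markov's inequality and Lemma~\ref{lm:cbe}(b),
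\begin{equation}\label{eq:bad}
\lim_{R\to\infty}\limsup_{N\to\infty}\,\langle\#\text{bad blocks}\rangle=0 .
\end{equation}
For indices $j<l$ in a good block,
\[
A_{jl}\ge c_{j+1,l+1}-c_{j,l+1}\ge\frac kR\Big(\frac1{y_{l+1}-y_{j+1}}-\frac1{y_{l+1}-y_j}\Big)\ge\frac k{R^4},
\]
and the same bound holds for $j>l$. Let $\Xi_i$ be the smaller of $\sum_j(v_j)_+$ and $\sum_j(v_j)_-$, where the sums run over block $i$. It vanishes unless $v$ takes both signs in the block. Hence $\sum_{i\text{ good}}\Xi_i\le KR^4\mathcal D/k$, whose average tends to zero by \eqref{eq:diss}.

In a good block we have
\[
\sum_j|v_j|=\Big|\sum_jv_j\Big|+2\Xi_i=K|\bar g_i-\bar g_{a_i}(Y)|+2\Xi_i .
\]
All but $2m$ terms of $F_i^K$ depend only on gaps inside the block. Therefore
\[
|F_i^K-\bar F_n(\gamma)|\le C|\bar g_i-\gamma|+\frac CK+C\Xi_i+C|\bar g_{a_i}(Y)-\gamma|+|F^K_{a_i}(Y)-\bar F_n(\gamma)| .
\]
We bound the sum over $i$ of the last two terms by their sum over all labels $1,\dots,n$. By Lemma~\ref{lm:cbe}(c), its expectation is at most $C_\gamma NK^{-1/2}$. Using \eqref{eq:bad} and the Lipschitz continuity of $\bar F_n$, we arrive at
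\[
\limsup_{N\to\infty}\av{\sum_i\Big(|F_i^K-\bar F_{n_*}(\bar g_i)|-C|\bar g_i-\gamma|\Big)_+}\le C_\gamma K^{-1/2},
\]
where $C$ does not depend on $\gamma$ or $K$.

We apply this to each $\gamma\in\{\delta,2\delta,\dots,\lceil\delta^{-2}\rceil\delta\}$, and use \eqref{eq:long} for the blocks with $\bar g_i>1/\delta$. The upper limit in $K$ of the quantity in the lemma is then at most $C\delta+C\delta^{2/3}$, and $\delta$ is arbitrary.
\end{proof}

\begin{lemma}\label{lm:two}
$\displaystyle\lim_{\varepsilon\to0}\limsup_{K\to\infty}\limsup_{N\to\infty}\av{\sum_i\min\big(1,|\bar g_if_{\varepsilon N}(X_i)-1|\big)}=0$.
\end{lemma}
\begin{proof}
Let $I_i=[X_i,X_{i+K})$ and $\eta=K^{1/4}$. Every point lies in at most $K$ of these intervals, so $\sum_i\int_{I_i}f_\eta\le Kn(t)$. Consequently,
\[
\sum_i\Big|\int_{I_i}f_\eta-K\Big|\le K^2+2\sum_i\Big(K-\int_{I_i}f_\eta\Big)_+\le K^2+2\sum_i\sum_{j=i}^{i+K-1}\int_{\R\setminus I_i}P_\eta(x-X_j)\,\ud x .
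\]
The last integral is at most $\eta/\sqrt K$, unless $X_j$ is within distance $\sqrt K$ of $X_i$ or $X_{i+K}$. There are at most $C\sqrt K\sum_lZ_l^2$ such pairs $(i,j)$. By Lemma~\ref{lm:density},
\[
\limsup_{N\to\infty}\av{\sum_i\Big|\frac1K\int_{I_i}f_\eta-1\Big|}\le CK^{-1/4}.
\]
Next, H\"older's inequality and Lemma~\ref{lm:density} give
\[
\av{\sum_{i:\,\bar g_i\le R}\frac1K\int_{I_i}|f_\eta-f_{\varepsilon N}|}\le(TR)^{3/4}\,\tn{f_\eta-f_{\varepsilon N}}_4\le CR^{3/4}(K^{-1/8}+\varepsilon^{1/4}).
\]
Finally, $|f_{\varepsilon N}'|\le1/(\varepsilon^2N)$. So for $\bar g_i\le R$, the quantities $K^{-1}\int_{I_i}f_{\varepsilon N}$ and $\bar g_if_{\varepsilon N}(X_i)$ differ by at most $KR^2/(\varepsilon^2N)$. By \eqref{eq:long}, the limit in the statement is at most $CR^{-2/3}$ for every $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}]
Replacing $F_i$ by $F_i^K$ changes the weighted sum by at most $CK+C\sum_i\min(1,K\bar g_i/N)$. By \eqref{eq:long}, the average of this error tends to zero as $N\to\infty$. Lemma~\ref{lm:one} then allows us to replace $F_i^K$ by $\bar F_{n_*}(\bar g_i)$.

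If $\bar g\le R$ and $|\bar gf-1|\le\frac12$, then $|\bar g-1/f|\le2R|\bar gf-1|$. So by Lemma~\ref{lm:two} and \eqref{eq:long}, we may replace $\bar g_i$ by $1/f_{\varepsilon N}(X_i)$. Up to an error that vanishes when $N\to\infty$ and then $\varepsilon\to0$, the normalized sum in the theorem thus equals
\[
\int\varphi\,\bar F_{n_*}\big(1/(P_\varepsilon*\mu^N_t)\big)\,\ud\mu_t^N .
\]
Fix a time at which $\mu^N_t$ converges to $\rho_t$. If $\rho_t=0$, this integral tends to zero. Otherwise, $P_\varepsilon*\mu_t^N$ converges locally uniformly to $P_\varepsilon*\rho_t>0$. Since the $\bar F_n$ are uniformly bounded and Lipschitz, the integral differs by $o(1)$ from $\int\varphi\rho_t\bar F_{n_*}(1/(P_\varepsilon*\rho_t))$. The latter differs from the integral in the theorem by at most
\[
C\int_{\{\rho_t>0\}}\rho_t\min\Big(1,\Big|\frac1{P_\varepsilon*\rho_t}-\frac1{\rho_t}\Big|\Big)\,\ud x,
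\]
which tends to zero with $\varepsilon$. All these quantities are bounded, so dominated convergence completes the proof.
\end{proof}

\section{Upper bound}\label{sc:upper}

The formulas \eqref{eq:minus} and \eqref{eq:plus} control the combination
\[
\sigma^N:=\mathcal C^N+\frac{\psi(0)}N\,\nu^N
\]
of local time and annihilations. Our aim is to show that it converges to
\[
\sigma(\ud t\,\ud x):=\kappa(k_*)\,\rho_t(x)^{2+2k_*}\,\ud t\,\ud x .
\]
We also need a measure $\mathcal E^N$ which records the particles near an annihilation. When the pair $(i,i+1)$ is annihilated at time $t$, it receives the mass $N^{-2}\psi(g_j)$ at $(t/N,X_j/N)$, for each $j\in\{i-1,i+1\}$ for which the gap $g_j$ exists. Here the labels and gaps are those just before the annihilation.

\begin{proposition}\label{pr:upper}
Let $h\ge0$ be a smooth nonincreasing function of time which vanishes on $[T,\infty)$. Then
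\[
\limsup_{N\to\infty}\E\big[\sigma^N(h)+2\mathcal E^N(h)\big]\le\E\,\sigma(h).
\]
\end{proposition}

In order to apply Theorem~\ref{th:local}, we truncate $F^\pm$. For an integer $M\ge4$, let $\chi$ be the piecewise linear function which equals $0$ on $[0,1/M]$ and $1$ on $[2/M,\infty)$. Let $r_{ij}$ be the distance from $X_j$ to $[X_i,X_{i+1}]$. With $J^M(g,h):=J(g,h)\chi(g)\chi(h)$, define
\begin{align*}
F_i^{+,M}&:=\sum_{i<j\le i+M}w(X_j-X_i)+k\sum_{i<j<l\le i+M}J^M(X_j-X_i,X_l-X_j),\\
F_i^{-,M}&:=w(g_i)+k\,q(g_i)\chi(g_i)\sum_{\substack{|j-i|\le M\\j\ne i,i+1}}\frac{\chi(r_{ij})}{r_{ij}(r_{ij}+g_i)} .
\end{align*}
These are local functions, which we set to zero near the ends of the configuration as in Section~\ref{sc:local}. Note that $F_i^{-,M}\le F_i^-$. The next lemma shows that the two truncations have the same limit.

\begin{lemma}\label{lm:value}
For both signs and every bounded Lipschitz $\varphi$ that vanishes for $t\ge T$,
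\[
\lim_{M\to\infty}\limsup_{N\to\infty}\E\Big|\frac1{N^2}\int_0^{TN}\sum_i\varphi\Big(\frac tN,\frac{X_i}N\Big)F_i^{\pm,M}\,\ud t-\sigma(\varphi)\Big|=0 .
\]
\end{lemma}
\begin{proof}
For almost every $t$ with $\rho_t\ne0$, we have $n_*(Nt)\ge\sqrt N$ for large $N$. Also $\rho_t\le A$ and $\int\rho_t\le1$. By Theorem~\ref{th:local}, it therefore suffices to prove that
\begin{equation}\label{eq:value}
\lim_{M\to\infty}\limsup_{N\to\infty}\ \sup_{n\ge\sqrt N}\ \sup_{0<c\le A}\big|\bar F_n^{\pm,M}(1/c)-\kappa(k_*)c^{1+2k_*}\big|=0 .
\end{equation}

We work under $\E_{n,1/c}$, where a mean per particle is $1/c$ times a mean per unit length. Lemma~\ref{lm:cbe}(a) gives $\E Z_0^3\le Cc$. Fix $R\ge2$, and let $N$ be so large that the period exceeds $R$. By Lemma~\ref{lm:J}, \eqref{eq:cell} and stationarity, the sum of $J^*$ over triples of diameter at least $R$ has mean at most $C/R$ per particle.

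For a triple with gaps $g,h$ and diameter less than $R$, we use $J^*\le1/(gh)$ and $R_3\le C_R\,c\,(gh)^{2k}$. The same bound holds for $R_4$ when the fourth point lies between the ends of the triple. So the sum of $J^*$ over these triples has mean at most $C_R$ per particle. Those with $\min(g,h)\le2/M$ contribute at most $C_RM^{-2k}$. Those which enclose at least $M-1$ further points contribute at most $C_R/M$. Likewise, the pairs which enclose at least $M$ points contribute at most $C/M$ to the mean of the sum of $w$. Altogether, $F_0^\pm$ is integrable, and
\begin{equation}\label{eq:trunc-eq}
\E_{n,1/c}\big|F_0^\pm-F_0^{\pm,M}\big|\le C/R+C_RM^{-k_*}.
\end{equation}

It remains to compute the mean of $F_0^\pm$. The regularized forms of \eqref{eq:minus} and \eqref{eq:plus} also hold for \eqref{eq:circ}, when the first index is summed over one period. By stationarity their drifts have mean zero, that is,
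\[
\E_{n,1/c}F^+_{0,\delta}=\frac1c\int_0^\delta\ell_\delta(r)R_2(0,r)\,\ud r,\qquad\E_{n,1/c}F^-_{0,\delta}=\E_{n,1/c}\,\ell_\delta(g_0).
\]
By Lemma~\ref{lm:cbe}(a), the first right-hand side tends to $\kappa_{2,n}c^{1+2k}$ as $\delta\to0$. The second differs from the first only through pairs that are not neighbors. By the bound on $R_3$, these contribute $O(\delta^{-1-2k}\delta^{2+6k})$, which tends to zero. On the left-hand sides we use dominated convergence, with the majorant built from $w$ and $J^*$. Hence
\[
\E_{n,1/c}F_0^+=\E_{n,1/c}F_0^-=\kappa_{2,n}c^{1+2k}.
\]
Together with \eqref{eq:trunc-eq} and Lemma~\ref{lm:cbe}(a), this proves \eqref{eq:value}.
\end{proof}

Out of equilibrium, we only need a one-sided bound on the truncation error.

\begin{lemma}\label{lm:trunc}
We have $\sum_iF_i^+\le\sum_iF_i^{+,M}+\mathcal R_M$, where $\mathcal R_M\ge0$ is bounded for each $N$ and satisfies $\limsup_N\langle\mathcal R_M\rangle\le CM^{-1/4}$.
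\end{lemma}
\begin{proof}
By Lemma~\ref{lm:J}, we can take for $\mathcal R_M$ the sum of three terms. The first is a constant $C_M$, which accounts for the ends of the configuration. The second is the sum of $w$ over pairs with $j>i+M$. The third is the sum of $CJ^\sharp$ over triples with $l>i+M$ or $\min(g,h)\le2/M$.

By \eqref{eq:cellsum}, triples of diameter at least $\sqrt M$ contribute at most $CM^{-1/2}$ on average. Every other contributing pair or triple is assigned to a cell of one of two kinds. Either the cell contains a particle with a neighbor at distance at most $2/M$, or it lies within distance $\sqrt M+1$ of a cell with $Z_l\ge\sqrt M/3$. By Lemmas~\ref{lm:density} and~\ref{lm:pairs}, the average number of such cells is at most $C/M+C\sqrt M\,M^{-2}\le C/M$. By \eqref{eq:cellsum} and H\"older's inequality, the sum of $\Omega_j$ over these cells has average at most $CM^{-1/4}$.
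\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:upper}]
When the pair $(i,i+1)$ is annihilated, we have $X_i=X_{i+1}$. So $U$ decreases by
\[
\psi(0)+2\sum_{j\ne i,i+1}\psi(|X_j-X_i|)\ge\psi(0)+2\psi(g_{i-1})+2\psi(g_{i+1}),
\]
where terms for missing gaps are omitted. We apply \eqref{eq:plus} to $h(t/N)U(t)\ge0$. The term with $h'$ is nonpositive, and we bound the drift from above by Lemma~\ref{lm:trunc}. For fixed $N$ this upper bound is a bounded function, so we can remove the local martingale by localization and monotone convergence. We obtain
\[
\E\big[\sigma^N(h)+2\mathcal E^N(h)\big]\le\frac{h(0)U(0)}{N^2}+\av{h(t/N)\sum_iF_i^{+,M}}+h(0)\langle\mathcal R_M\rangle .
\]
The first term tends to zero by (A2). We let $N\to\infty$ and then $M\to\infty$, using Lemmas~\ref{lm:value} and~\ref{lm:trunc}.
\end{proof}

\section{Lower bound}\label{sc:lower}

The sum over neighbors gives the opposite inequality. In it, $\mathcal E^N$ appears with coefficient one rather than two, and this difference will force $\mathcal E^N$ to vanish.

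\begin{proposition}\label{pr:lower}
Let $\varphi\ge0$ be a smooth function on $[0,\infty)\times\R$ which is bounded, has bounded derivatives, and vanishes for $t\ge T$. Put $\Delta^N:=\sigma^N+\mathcal E^N-\sigma$. Then the negative part of $\Delta^N(\varphi)$ tends to zero in $L^1$.
\end{proposition}

The weight $\varphi$ produces terms that involve the drift $b_i$ of $X_i$. We estimate them first.

\begin{lemma}\label{lm:errors}
We have
\[
\av{\sum_i\big(\psi(g_i)(1+|b_i|)+|\psi'(g_i)|\big)}\le C\log N,\qquad\av{\sum_i\big(\psi(g_i)^2+\psi'(g_i)^2\big)}\le\frac C\theta .
\]
\end{lemma}
\begin{proof}
Since $|\psi'(r)|\le r^{-2k}\one\{r\le1\}$, the terms with $\psi'$ are covered by Lemma~\ref{lm:pairs} with $s=2k$ and $s=4k$. The same lemma gives $\langle\sum_i\psi(g_i)^p\rangle\le C_p$ for $p\ge1$, locally uniformly in $p$.

We split $|b_i|\le b_i'+b_i''$, where $b_i'$ and $b_i''$ are the sums of $1/|X_i-X_j|$ over distances at most one and greater than one, respectively. Young's inequality gives $\psi(g_i)/r\le r^{-1-k}+\psi(g_i)^{1+1/k}$. Hence
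\[
\sum_i\psi(g_i)b_i'\le2\sum_{i<j}\frac{\one\{X_j-X_i\le1\}}{(X_j-X_i)^{1+k}}+\sum_i\psi(g_i)^{2+2/k}+C\sum_jZ_j^3,
\]
and the right side has bounded average. If $X_i$ lies in cell $j$, then
\[
b_i''\le C+C\sum_{|l-j|\le N}\frac{Z_l}{1+|l-j|}.
\]
Thus $\sum_i(b_i'')^2\le C(\log N)^2\sum_jZ_j^3$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:lower}]
Write $\varphi_i=\varphi(t/N,X_i/N)$. The process $\sum_i\varphi_i\psi(g_i)$ is nonnegative at time $0$ and vanishes at time $TN$. When the pair $(i,i+1)$ is annihilated, it decreases by at most
\[
\varphi_i\psi(0)+\varphi_{i-1}\psi(g_{i-1})+\varphi_{i+1}\psi(g_{i+1}),
\]
because the term of the new gap is nonnegative.

Between annihilations we use \eqref{eq:minus} and the product rule. The drift terms that contain derivatives of $\varphi$ are bounded by $CN^{-1}\sum_i(\psi(g_i)(1+|b_i|)+|\psi'(g_i)|)$. By Lemma~\ref{lm:errors}, their time integral has $L^1$ norm $O(N\log N)$. By the same lemma, the martingale has variance $O(N^2/\theta)$, which is $o(N^4)$ by \eqref{eq:regime}. We divide by $N^2$ and use $F_i^-\ge F_i^{-,M}$ to obtain
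\[
\sigma^N(\varphi)+\mathcal E^N(\varphi)\ge\frac1{N^2}\int_0^{TN}\sum_i\varphi_iF_i^{-,M}\,\ud t-o(1),
\]
where the error tends to zero in $L^1$. Lemma~\ref{lm:value} gives the claim.
\end{proof}

\begin{corollary}\label{co:rate}
For every $\varphi\in C_c([0,\infty)\times\R)$, we have $\sigma^N(\varphi)\to\sigma(\varphi)$ in $L^1$.
\end{corollary}
\begin{proof}
Let $h$ be as in Proposition~\ref{pr:upper}, so that $\limsup_N\E[\Delta^N(h)+\mathcal E^N(h)]\le0$. By Proposition~\ref{pr:lower}, the negative part of $\Delta^N(h)$ tends to zero in $L^1$. Since $\mathcal E^N\ge0$, both $\mathcal E^N(h)$ and $\Delta^N(h)$ tend to zero in $L^1$.

If $\varphi$ is smooth and compactly supported with $0\le\varphi\le h$, then
\[
\Delta^N(\varphi)_+\le|\Delta^N(h)|+\Delta^N(h-\varphi)_- .
\]
Applying Proposition~\ref{pr:lower} to $\varphi$ and to $h-\varphi$ gives the claim for such $\varphi$. Since $T$ and $h$ are arbitrary, the general case follows by linearity and uniform approximation.
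\end{proof}

\section{The kinetic equation}\label{sc:pde}

From now on $k$ denotes the limiting parameter, and $d=\frac12-k$. We put $p=2+2k=3-2d$ and $b=2a\kappa(k)$. A weak solution of \eqref{eq:pde} is a function that satisfies \eqref{eq:weak} with $2\nu=b\rho^p\,\ud t\,\ud x$. We always take its weakly continuous version.

We use two classical identities for real $f\in L^1\cap L^\infty$:
\begin{equation}\label{eq:tricomi}
2H(fHf)=(Hf)^2-f^2,\qquad P_\eta*(fHf)=(P_\eta*f)\,H(P_\eta*f).
\end{equation}
Both hold because $(f+\mathrm iHf)^2$ is the boundary value of a function in the Hardy space of the upper half-plane.

\begin{lemma}\label{lm:unique}
Equation \eqref{eq:pde} has at most one nonnegative weak solution in $L^\infty(\R_+;L^1\cap L^\infty)$ with a given initial value.
\end{lemma}
\begin{proof}
Let $u=\rho-\tilde\rho$ and $m=(\rho+\tilde\rho)/2$ for two such solutions. Then
\[
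\partial_tu+\pi k\,\partial_xj=-G,\qquad j:=mHu+uHm,\qquad|G|=b|\rho^p-\tilde\rho^p|\le C\sqrt m\,|u| .
\]
Let $\mathcal K$ be the Fourier multiplier $(1-e^{-2|\xi|})/|\xi|$, and put $Q:=\int u\,\mathcal Ku$. This quantity is comparable to $\|u\|_{H^{-1/2}}^2$. Since $u$ is bounded in $L^2$ and $\partial_tu$ is bounded in $H^{-1}$, the function $Q$ is absolutely continuous, with $Q(0)=0$ and $Q'=2\int\partial_tu\,\mathcal Ku$.

We write a subscript $1$ for convolution with $P_1$. From $\partial_x\mathcal Ku=-H(u-P_2*u)$ we get
\[
Q'=-2\pi k\int jHu+2\pi k\int j_1Hu_1-2\int G\,\mathcal Ku .
\]
The first identity in \eqref{eq:tricomi} gives
\[
\int jHu=\int m(Hu)^2-\int m\,H(uHu)=\frac12\int m\big(u^2+(Hu)^2\big).
\]
The second gives $j_1=m_1Hu_1+u_1Hm_1$. The same calculation then shows that $\int j_1Hu_1\le\|m\|_\infty\|u_1\|_2^2\le CQ$. Finally, $\|\mathcal Ku\|_2^2\le2Q$, so
\[
2\Big|\int G\,\mathcal Ku\Big|\le\pi k\int mu^2+CQ .
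\]
Hence $Q'\le CQ$, and $Q$ vanishes identically.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take a subsequence as in Proposition~\ref{pr:limit}, and put $\alpha_N:=(1/\lambda_N+\psi(0))^{-1}$. Since $|\psi(0)-1/(2d_N)|\le1$, condition \eqref{eq:regime} gives $N\alpha_N\to a$. We claim that, for $\varphi\in C_c([0,\infty)\times\R)$,
\begin{equation}\label{eq:comp}
\nu^N(\varphi)-N\alpha_N\,\sigma^N(\varphi)\longrightarrow0\qquad\text{in }L^2 .
\end{equation}
If $\lambda_N=0$, both terms vanish. If $\lambda_N=\infty$, then $\mathcal C^N=0$ and the two terms are equal. Otherwise, their difference is
\[
\frac{\alpha_N}{\lambda_N}\Big(\nu^N(\varphi)-N\lambda_N\,\mathcal C^N(\varphi)\Big),\qquad\text{with }\frac{\alpha_N}{\lambda_N}\le1 .
\]
Annihilations of the pair $(i,i+1)$ have compensator $\lambda_N\,\ud L_i$. So the bracket is a compensated sum of at most $N/2$ jumps of size $O(1/N)$, and its second moment is $O(1/N)$. This proves \eqref{eq:comp}.

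Corollary~\ref{co:rate} now gives $\nu=a\sigma$ almost surely. By \eqref{eq:weak}, the limit $\rho$ is a weak solution of \eqref{eq:pde}, which proves existence. By Lemma~\ref{lm:unique}, it is deterministic and does not depend on the subsequence. Since $\nu$ is absolutely continuous, Proposition~\ref{pr:limit} gives convergence locally uniformly in time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:collisions}]
Take $k_N=k$ and $\lambda_N=0$, so that $a=0$ and $\sigma^N=\mathcal C^N$. The limit $\rho$ is then the usual limit of the Dyson model \cite{CL97}, that is, the free convolution of $\rho_0$ with the semicircle law of variance $kt$ \cite{Biane}. Corollary~\ref{co:rate} gives the convergence along a further subsequence of every subsequence, and hence along the full sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:decay}]
The flux $\rho H\rho$ is integrable, so $S'=-b\int\rho^p\ge-bA^{p-1}S$. In particular, $S$ is positive and nonincreasing, with $S(0)=1$. Put $\omega=d/(1-d)<1$. In this proof, constants do not depend on time.

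\emph{Upper bound.} Let $W_m(t)=\int x^{2m}\rho_t$. We test \eqref{eq:pde} with $\varphi(x)=x^{2m}\zeta(|x|/R)$, which satisfies $|\varphi''|\le C_mx^{2m-2}$. We use
\[
\pi\int\varphi'\rho H\rho=\frac12\iint\frac{\varphi'(x)-\varphi'(y)}{x-y}\rho(x)\rho(y)\,\ud x\,\ud y
\]
and let $R\to\infty$. This gives $W_m(t)\le W_m(0)+C_m\int_0^tSW_{m-1}$. As $\rho_0$ has compact support, all moments are finite. Since $W_{m-1}\le S^{1/m}W_m^{1-1/m}$, we obtain
\[
W_m(t)^{1/m}\le C_m\Big(1+\int_0^tS^{1+1/m}\Big).
\]
Fix $m$ with $\omega(1+1/m)<1$. At least half of the mass lies in $\{|x|\le(2W_m/S)^{1/(2m)}\}$. H\"older's inequality on this interval gives, for almost every $t$,
\begin{equation}\label{eq:massineq}
-\frac{S'}S\ge c\,\bigg(\frac{S^{2+1/m}}{1+\int_0^tS^{1+1/m}}\bigg)^{1-d}.
\end{equation}

For $K>e$, let $\bar S(t)=K(e+t)^{-\omega}$ if $d>0$, and $\bar S(t)=K/\log(e+t)$ if $d=0$. Then $\bar S(0)>1$, and
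\[
1+\int_0^t\bar S^{1+1/m}\le C(e+t)\,\bar S(t)^{1+1/m}
\]
with $C$ independent of $K$. Suppose that $S$ reaches $\bar S$ for the first time at $t$. There, the right side of \eqref{eq:massineq} is at least $c'(\bar S(t)/(e+t))^{1-d}$. This equals $c'K^{1-d}/(e+t)$ if $d>0$, and $c'K/((e+t)\log(e+t))$ if $d=0$. For large $K$, it exceeds $-\bar S'(t)/\bar S(t)$ in both cases. The right side of \eqref{eq:massineq} is continuous, so $S/\bar S$ decreases just before $t$, which is a contradiction. Thus $S\le\bar S$.

\emph{Lower bound.} We first bound the density by a nonlinear maximum principle of the type used in \cite{CV}. By \eqref{eq:tricomi}, the function $f=P_\eta*\rho$ satisfies $\partial_tf\le-\pi k\,\partial_x(fHf)$, and the right side is continuous in $(t,x)$. The maximum $z(t)$ of $f(t,\cdot)$ is attained and is Lipschitz in $t$. At a maximum point $x$ we have $\partial_x(fHf)=z\Lambda f$. With $R=S/z$,
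\[
\pi\Lambda f(x)\ge\int_{|y|>R}\frac{z-f(x+y)}{y^2}\,\ud y\ge\frac{2z}R-\frac S{R^2}=\frac{z^2}S .
\]
So $z'\le-kz^3/S$ almost everywhere. Integrating and letting $\eta\to0$, we find $\|\rho_t\|_\infty^2\le S(s)/(2k(t-s))$ for $t>s$. Since $-S'/S\le b\|\rho_t\|_\infty^{2-2d}$, it follows that
\[
S(4s)\ge S(2s)\exp\big(-Cs^dS(s)^{1-d}\big).
\]
In terms of $y_j:=2^{j\omega}S(2^j)$, this reads
\[
y_{j+2}\ge2^\omega\,y_{j+1}\exp(-Cy_j^{1-d}).
\]
The $y_j$ are bounded by the first part of the proof, so $y_j\le Cy_{j+1}$ for $j\ge1$. Therefore $y_{j+2}\ge2^\omega y_{j+1}\exp(-C'y_{j+1}^{1-d})$.

If $d>0$, the sequence thus increases whenever it is below a fixed positive level, and it never drops by more than a fixed factor in one step. Hence $\inf_jy_j>0$. If $d=0$, we get $1/y_{j+2}\le1/y_{j+1}+C$, so $y_j\ge c/j$. As $S$ is monotone, both lower bounds follow.
\end{proof}

\section{Concluding remarks}\label{sc:conclusions}

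The Hausdorff dimension $d$ of the collision times enters the macroscopic description in three ways. It fixes the power $3-2d$ of the density in the collision rate. It fixes the decay exponent $d/(1-d)$ of the weakly annihilating gas. Within a distance of order $1/N$ below $k=1/2$, it is the rate constant for annihilation on contact. For $k\ge1/2$ there are no collisions, and no mass is lost. This gives a macroscopic meaning to the order parameter proposed in \cite{HA21}.

Several regimes remain open. For annihilation on contact at a fixed $k<1/2$, reactions occur on the microscopic time scale and our local equilibrium argument does not apply. Equation \eqref{eq:critical} suggests that the density of an infinite homogeneous gas then decays like $A(d)\,t^{-1/2}$, with $A(d)\sim(4\pi^2d/3)^{-1/2}$ as $d\downarrow0$. We have not proved this, as it requires estimates that are uniform in time and volume.

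For $k>1/2$, one can let particles annihilate at a small positive distance, and we expect \eqref{eq:pde} to hold in a suitable scaling, in agreement with the exponent in \cite{GT}. In that case $q$ is decreasing near zero and the singular part of $J$ changes sign, so the upper bound needs a new argument. Finally, we have not treated unbounded initial densities or the fluctuations around \eqref{eq:pde}.

\end{document}
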